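# Monotone Near-Zero-Sum Games with Private Payoffs: Optimal Communication Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a zero-sum game, a player who knows their own payoff knows the whole game. We ask how much communication is needed in the monotone near-zero-sum games of Luo, Stich and Chatterjee. These games have a convex $\delta$-smooth coupling part and a $\mu$-strongly convex, $\nu$-strongly concave zero-sum part. If $\max\{\mu,\nu\}>0$, then as $\varepsilon\to0$ an $\varepsilon$-approximate Nash equilibrium takes

$$\Theta\left(\frac{\log(1/\varepsilon)}{\log(1+\max\{\mu,\nu\}/\delta)}\right)$$

rounds. Neither the smaller modulus nor the smoothness of the zero-sum part appears. When the smaller modulus is zero, the leading constant is exactly 1. When both are zero, we determine the complexity for the potential function of Luo et al. It depends only doubly logarithmically on the larger diameter of the two strategy sets. The upper bounds send one vector per message. The lower bounds hold in sufficiently high dimension for all randomized protocols with subexponential messages.

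## 1. Optimization Problem

We use the games of [LSC]. Player 1 chooses $x\in X$ and Player 2 chooses $y\in Y$. With $z=(x,y)\in Z=X\times Y$, their payoffs and the game operator are

$$u_1=-g-h,\qquad u_2=-g+h,\qquad \mathcal F=\nabla g+(\nabla_xh,-\nabla_yh).$$

The assumptions are as follows.

1. The sets $X,Y$ are compact and convex, with diameters at most $D_X,D_Y>0$. After passing to affine hulls, they have nonempty interior. Write $D^2=D_X^2+D_Y^2$ and $d=\dim Z$.
2. The coupling part $g$ is jointly convex and $\delta$-smooth.
3. The zero-sum part $h$ is $L$-smooth, $\mu$-strongly convex in $x$ and $\nu$-strongly concave in $y$. Here $L\ge\delta$, and $\mu,\nu\ge0$ may vanish.

Nash equilibria $z^*$ exist and are the solutions of the variational inequality of $\mathcal F$ on $Z$.

**Communication model.** Player $i$ knows the whole function $u_i$, but not the opponent's payoff. The sets, the parameters and a bound $\Lambda$ on the payoff gradients are public. A *round* is a message from Player 1 followed by a reply. After the last round, Player 1 outputs a point of $Z$. Local computation and shared randomness are free.

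**Goal:** Use few rounds to make one of the following quantities at most $\varepsilon$:

$$\operatorname{gap}(z)=\max_{\tilde z\in Z}\ u_1(\tilde x,y)-u_1(z)+u_2(x,\tilde y)-u_2(z),$$

$$\Delta(z)=\max_{\tilde z\in Z}\ g(z)-g(\tilde z)+h(x,\tilde y)-h(\tilde x,y).$$

The first defines $\varepsilon$-approximate Nash equilibria. The second is the potential function of [LSC], whose Proposition 1 states that $\operatorname{gap}\le2\Delta$.

Fix any message length $B(d)$, in bits, with $B(d)/d\to\infty$ and $\log B(d)=o(d)$. The *round complexity* for $(\delta,\mu,\nu,D_X,D_Y,\varepsilon)$ is the least $k$ with the following property. For every $L,\Lambda$, all large $d$ and all $X,Y$, some $k$-round protocol succeeds on every game with probability at least $2/3$.

**Special cases:**

- If $g=0$, Player 1 knows $u_2=-u_1$ and needs no communication.
- If $h=0$, Player 1 knows $u_2=u_1$ and again needs none.

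In general, neither player knows $g$ or $h$. From now on $\delta>0$, and

$$\gamma=\frac{\delta}{\delta+\nu}.$$

## 2. Prior Results

**Gradient methods.** One round simulates one gradient query. For $0<\mu\le\nu$, this gives the following round counts, up to logarithms.

- Extragradient [Tse95]: $L/\mu$.
- Iterative Coupling Linearization (ICL) [LSC]: $L/\sqrt{\mu\nu}+(L/\mu)\min\{1,\sqrt{\delta/\nu}\}$. Its subproblems contain $h$, so neither player can solve them alone.

**Methods under similarity.** These are the closest earlier results. They use one party's function as a model of the whole problem, an idea from [SSZ14].

- The methods of [BSRG21, KBB+22] treat a known monotone operator plus an unknown $O(\delta)$-Lipschitz remainder. Here the known operator can be the saddle operator of $-u_1-\frac\delta2\|y\|^2$. This yields $O((1+\delta/\mu)\log(1/\varepsilon))$ rounds.
- Rescaling the variables improves $\delta/\mu$ to $\delta/\sqrt{\mu\nu}$, which still diverges as $\mu\to0$.
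- The lower bounds of [AS15, BSRG21] assume that iterates obey span restrictions.

**Other models.**

- When each agent has only a partial-gradient oracle, saddle problems take $\Theta(L_{xy}D_XD_Y/\varepsilon)$ rounds among gradient-span methods [LRS26]. Here $L_{xy}$ is the cross-smoothness constant.
- Communication with private payoffs is classical for finite games [HM10, BR17].

**Question:**

> HOW MUCH MUST THE PLAYERS COMMUNICATE WHEN THE GAME IS ALMOST ZERO-SUM?

Theorem 2 shows that the answer is governed by the *larger* modulus. If both moduli vanish, it is governed by the *smaller* diameter.

## 3. Motivating Applications

For public numbers $p,q$, consider the replacement

$$g\to g+\tfrac p2\|x\|^2+\tfrac q2\|y\|^2,\qquad h\to h-\tfrac p2\|x\|^2+\tfrac q2\|y\|^2.$$

Each payoff changes only by a function of the opponent's action, so equilibria and $\operatorname{gap}$ are preserved. This is the convexification behind the applications in [LSC].

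- **MATRIX GAMES WITH PRIVATE FEES**
  - The payoffs are $u_1=\langle \mathbf Ax,y\rangle+\mathcal R$ and $u_2=\langle \mathbf Bx,y\rangle-\mathcal R$, where $\|(\mathbf A+\mathbf B)/2\|\le\beta$.
  - The smooth function $\mathcal R$ is $\mu$-strongly concave in $x$ and $\nu$-strongly convex in $y$.
  - **Assume:** $0<\beta<\sqrt{\mu\nu}$.
  - **New rate:** the iteration contracts by $\beta/\sqrt{\mu\nu}$ per round (Remark 1). In the regime $\beta\le\frac12\sqrt{\mu\nu}$ of [LSC], this factor is at most $1/2$ for every $L$.

- **SEMI-COOPERATION WITH PRIVATE INCENTIVES**
  - The incentive $g$ is $\beta$-smooth and possibly nonconvex.
  - **Assume:** $0<\beta\le\mu$ and $\beta<\nu$.
  - **New rate:** taking $p=q=\beta$ in the replacement and applying Theorem 1 gives $\operatorname{gap}=O\big((2\beta/(\beta+\nu))^k\big)$ after $k$ rounds.

## 4. Algorithm and Convergence Analysis

**Local zero-sum game.** For a vector $v$ in Player 2's space, define

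$$\varphi_v(x,y)=-u_1(x,y)-\delta\|y-v\|^2,\qquad S(z)=y-\tfrac1\delta\nabla_yg(z).$$

The function $\varphi_v$ is convex in $x$ and $(\delta+\nu)$-strongly concave in $y$. It therefore has a saddle point on $Z$, which Player 1 can find alone. Direct differentiation gives

$$(\nabla_x\varphi_v,-\nabla_y\varphi_v)(z)=\mathcal F(z)+\big(0,\,2\delta(S(z)-v)\big).\tag{1}$$

Hence an equilibrium $z^*$ is a saddle point of $\varphi_{v^*}$, where $v^*=S(z^*)$.

We also use the Baillon–Haddad inequality

$$\langle\nabla g(z)-\nabla g(z'),z-z'\rangle\ge\tfrac1\delta\|\nabla g(z)-\nabla g(z')\|^2\qquad(z,z'\in Z).\tag{2}$$

For $C^2$ functions it holds because the gradient difference equals $M(z-z')$ with $0\preceq M\preceq\delta I$. Mollification in the interior of $Z$, followed by continuity, gives the general case. By (2), the map $z\mapsto z-\nabla g(z)/\delta$ is nonexpansive, and so is $S$.

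**Proposition 1.** *Let $z,z'$ be saddle points of $\varphi_v,\varphi_{v'}$. Then*

$$\mu\|x-x'\|^2+(\delta+\nu)\|y-y'\|^2+\delta\|S(z)-S(z')\|^2\le2\delta\langle v-v',y-y'\rangle.\tag{3}$$

*Proof.* Put $a=v-v'$, $b=y-y'$ and $c=S(z)-S(z')$. Adding the two variational inequalities of the operators (1) gives

$$\langle\mathcal F(z)-\mathcal F(z'),z-z'\rangle+2\delta\langle c-a,b\rangle\le0.$$

We have $\nabla_yg(z)-\nabla_yg(z')=\delta(b-c)$. By (2) and Assumption 3, the first term is therefore at least

$$\mu\|x-x'\|^2+\nu\|b\|^2+\delta\|b-c\|^2.$$

On expanding the square, the terms in $\langle b,c\rangle$ cancel and (3) remains. ∎

Taking $v=v'$ in (3) shows that $T(v):=S(z)$ does not depend on the choice of saddle point $z$ of $\varphi_v$. In particular $T(v^*)=v^*$.

Since $2\delta\langle a,b\rangle-(\delta+\nu)\|b\|^2\le\delta\gamma\|a\|^2$, inequality (3) also yields

$$\tfrac\mu\delta\|x-x'\|^2+\|T(v)-T(v')\|^2\le\gamma\|v-v'\|^2.\tag{4}$$

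Dropping terms in (3) instead gives

$$\|y-y'\|\le2\gamma\|v-v'\|,\qquad \|T(v)-T(v')\|^2\le2D_Y\|v-v'\|.\tag{5}$$

**Proposition 2.** *If $z$ is a saddle point of $\varphi_v$ and $r=\|v-T(v)\|$, then $\Delta(z)\le2\delta D_Yr$. If $\nu>0$, then also $\Delta(z)\le2\delta^2r^2/\nu$.*

*Proof.* By convexity and then (1), the expression maximized in $\Delta(z)$ is at most

$$\langle\mathcal F(z),z-\tilde z\rangle-\tfrac\nu2\|y-\tilde y\|^2\le2\delta r\|y-\tilde y\|-\tfrac\nu2\|y-\tilde y\|^2.$$

Both bounds follow. ∎

**Technical insights.** Player 1 treats the opponent as a pure adversary who is penalized for moving away from $v$. By (1), this model is wrong only in the $y$-component. The penalty weight $\delta$ is the one for which the cross terms in Proposition 1 cancel. The game thus reduces to finding a fixed point of a $\sqrt\gamma$-Lipschitz map on Player 2's space, at one round per evaluation.

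**Algorithm 1: Local Zero-Sum Iteration**

**Require:** $z_0\in Z$ and integers $1\le m\le k$.

For $t=1,\dots,k$:

1. Player 1 sends $z_{t-1}$. Player 2 replies with $\nabla_yu_2(z_{t-1})$.
2. Player 1 computes $S(z_{t-1})=y_{t-1}+\frac1{2\delta}\nabla_y(u_1+u_2)(z_{t-1})$.
3. If $t\le m$, set $v_t=S(z_{t-1})$. Otherwise set $v_t=\dfrac{v_m+(t-m)S(z_{t-1})}{t-m+1}$.
4. Player 1 finds a saddle point $z_t$ of $\varphi_{v_t}$.

**Output:** $z_k$.

**Theorem 1 (Convergence).** *Under Assumptions 1–3, Algorithm 1 has the following guarantees.*

*(i) If $\nu>0$ and $m=k$, then*

$$\|y_k-y^*\|^2\le4\gamma^{k+1}D^2,\qquad \mu\|x_k-x^*\|^2\le\delta\gamma^kD^2,\qquad \Delta(z_k)\le\frac{8\delta^2}{\nu}\gamma^{k-1}D^2.$$

*(ii) For any $\mu,\nu\ge0$, if $m=1+\lceil\log_2\log_2(2D/D_Y)\rceil\le k$, then*

$$\Delta(z_k)\le\frac{16\,\delta D_Y^2}{k-m+1}.$$

*Proof.* Since $S$ is nonexpansive, $\|v_1-v^*\|\le D$.

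(i) By (4), $\|v_k-v^*\|^2\le\gamma^{k-1}D^2$. The two distance bounds follow from (4) and (5). The last bound follows from Proposition 2 and $\|v_k-T(v_k)\|\le2\|v_k-v^*\|$.

(ii) Put $e_t=\|v_t-v^*\|/(2D_Y)$. By (5), $e_{t+1}\le\sqrt{e_t}$ for $t<m$. Hence $e_m\le(D/D_Y)^{2^{1-m}}\le2$.

The remaining steps are Halpern's iteration $w_{j+1}=(w_0+(j+1)T(w_j))/(j+2)$, started at $w_0=v_m$. For a nonexpansive map $T$ with fixed point $v^*$, Lieder [Lie21] proves

$$\|w_j-T(w_j)\|\le\frac{2\|w_0-v^*\|}{j+1}.$$

Thus $\|v_k-T(v_k)\|\le8D_Y/(k-m+1)$, and Proposition 2 applies. ∎

**Remark 1 (Matrix games).** For the matrix games of Section 3, take $p=\mu$ and $q=\delta:=\beta^2/\mu$. With $\mathbf C=(\mathbf A+\mathbf B)/2$, the new coupling is

$$\tfrac\mu2\|x\|^2-\langle\mathbf Cx,y\rangle+\tfrac\delta2\|y\|^2.$$

It is convex and $\delta$-smooth in $y$. Proposition 1 uses (2) only with $\nabla_yg$ on the right, and that version holds because $\|\mathbf Cx\|^2\le\delta\mu\|x\|^2$. The new concavity modulus is $\nu-\delta$, so (4) holds with $\gamma=\beta^2/(\mu\nu)$.

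**Remark 2 (Finite messages).** Let Player 1 send a nearest point of a public $\iota$-net of $Z$. Let both players evaluate their gradients there, and round the reply to accuracy $2\delta\iota$. Each message then has $O(d\log(2+(D+\Lambda/\delta)/\iota))$ bits, and $S(z_{t-1})$ is obtained within $2\iota$.

Since $T$ is nonexpansive, $v_k$ differs from the exact run by at most $2k\iota$. The proof of Theorem 1 uses $v_k$ only through $\|v_k-v^*\|$ and $\|v_k-T(v_k)\|$. Its bounds therefore persist within a factor of 2 for some $\iota>0$ independent of $d$ and $L$.

**Theorem 2 (Main theoretical result).** *Consider the round complexity defined in Section 1.*

*(i) Label the players so that $\mu\le\nu$, and suppose $\nu>0$. Put*

$$K_\varepsilon=\frac{\log(1/\varepsilon)}{\log(1+\nu/\delta)}.$$

*As $\varepsilon\to0$ with the other parameters fixed, the round complexity of $\operatorname{gap}\le\varepsilon$ lies between $(\frac18-o(1))K_\varepsilon$ and $(1+o(1))K_\varepsilon$. If $\mu=0$, it equals $(1+o(1))K_\varepsilon$.*

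*(ii) Suppose $\mu=\nu=0$, and label the players so that $D_Y\le D_X$. For all $0<\varepsilon\le\delta D_Y^2/2000$, the round complexity of $\Delta\le\varepsilon$ is, with absolute constants,*

$$\Theta\left(\frac{\delta D_Y^2}{\varepsilon}+\log\log\frac{4D_X}{D_Y}\right).$$

The upper bounds follow from Theorem 1 and Remark 2. Section 5 proves the lower bounds in nonasymptotic form.

**Communication conditioning:** if $\delta=O(\max\{\mu,\nu\})$, the error bound shrinks by a constant factor per round, however large $L/\min\{\mu,\nu\}$ is.

## 5. Matching Lower Bounds

**Theorem 3.** *Fix an integer $k\ge1$ and $\delta,\nu,D_X,D_Y>0$. Put $R=\min\{D_X,D_Y\}$, and consider any row of the table.*

| | Parameters | Error $e$ |
|---|---|---|
| (a) | $\mu=\nu$, $L=\delta+\nu$ | $(1+2\nu/\delta)^{-4k}R^2/20$ |
| (b) | $\mu=\delta/(8k^2)$, $L=4(\delta+\nu)$ | $\gamma^{k+1}R^2/(1000k^2)$ |
| (c) | $\nu=\delta$, $\mu=\delta/8$, $D_X\ge8^{2^k}D_Y$, $L$ large enough | $D_Y^2/32$ |

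*There are $c,d_0,\Lambda>0$, depending only on the fixed quantities, such that the following holds for every $d\ge d_0$ and suitable balls $X,Y$. Every randomized $k$-round protocol with messages of at most $2^{cd}$ bits has, on some game satisfying Assumptions 1–3, error $\|y-y^*\|^2\ge e$ with probability at least $0.9$.*

We construct quadratic games on a path and hide their coordinates behind pointers. Splitting a quadratic chain between two parties follows [AS15]. Hiding directions behind flat regions is familiar from oracle lower bounds [WS16]. The second chain below is built to make (3) almost an equality at every step.

### 5.1 Pointer chasing

The next lemma is standard round elimination [NW93, MNSW98, SV08]. We include its proof.

**Lemma 1.** *Let $\sigma_j:[N]^j\to[N]$, for $0\le j\le m$, be independent uniformly random tables, and put $a_j=\sigma_j(a_0,\dots,a_{j-1})$. Alice holds the odd tables and Bob the even ones. They exchange $m$ alternating $B$-bit messages, with Alice first. Then the player who does not hold $\sigma_m$ guesses $a_m$ with probability at most $1/N+m\sqrt{B/N}$.*

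*Proof.* The case $m=0$ is clear. For $m\ge1$, fix the random coins. Let $U_a$ be the part of Alice's tables whose first argument is $a$, and let $M$ be her first message.

The $U_a$ are independent, so $\sum_aI(U_a;M)\le B$. Also, $a_0$ is uniform and independent of Alice's input. By Pinsker's and Jensen's inequalities, the total variation distance between the conditional law of $U_a$ given $M$ and the uniform law averages at most $\sqrt{B/N}$ over $(a,M)$.

Each fixed pair $(a,M)$ defines an $(m-1)$-message protocol for the tables $\sigma_{j+1}(a,\cdot)$, with the roles exchanged. Alice samples the rest of her input conditionally on $(U_a,M)$, arbitrarily if that pair is impossible. Bob sets $a_0=a$ and samples the rest of his input uniformly. They then run the remaining messages.

The success probability of this protocol differs from that of the original, conditioned on $(a_0=a,M)$, by at most the variation distance above. Averaging and induction complete the proof. ∎

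### 5.2 From paths to protocols

A *path game* has scalar coordinates $s_1,\dots,s_n$. The indices are partitioned into Player 1's set $I_x$ and Player 2's set $I_y$, with $1\in I_y$. The payoffs are

$$u_1=-\tfrac12s^\top(G+H)s,\qquad u_2=-\tfrac12s^\top(G-H)s+bs_1,$$

where $G,H$ are symmetric and tridiagonal. We require $\mu,\nu>0$ and

$$0\preceq G\preceq\delta I,\qquad H_{I_x}\succeq\mu I,\qquad H_{I_y}\preceq-\nu I,\qquad\|H\|<L,\tag{6}$$

where subscripts denote principal submatrices. Strong monotonicity gives a unique unconstrained equilibrium $s^*$.

Edge $i$ joins coordinates $i-1$ and $i$. It is *private to a player* if the opponent's payoff has no term $s_{i-1}s_i$.

**Proposition 3.** *Suppose a path game has edges $i_1<\dots<i_{2k}$ that are alternately private to Player 1 and Player 2. Suppose all $s_i^*\ne0$, $\|s^*_{I_x}\|<D_X/2$ and $\|s^*_{I_y}\|<D_Y/2$. Then the conclusion of Theorem 3 holds, with constants depending also on the path game, for*

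$$e=\tfrac12\sum_{i\in I_y,\ i\ge i_{2k}}(s_i^*)^2.$$

*Proof.* **Step 1: Slack.** Let $J$ be diagonal, with entries $1$ on $I_x$ and $-1$ on $I_y$. For small $t>0$, replace

$$G\to(1-2t)G+t\delta I,\qquad H\to(1-2t)H+3t\max\{\mu,\nu\}J.$$

Private edges remain private, and all inequalities in (6) become strict. By continuity, the hypotheses on $s^*$ still hold, and the sum defining $e$ is still at least $1.8e$. Put $r=\min_i|s_i^*|$.

**Step 2: A product that vanishes near zero.** Fix a smooth $\theta:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,-2]$ and $1$ on $[-1,\infty)$. For $M\ge1$ and $w\in\mathbb R^2$, set

$$\chi(w)=\theta\big(M^{-1}\log(\|w\|/r)\big),\qquad\psi(w)=\chi(w)w_1w_2,\qquad\tau=\tfrac12re^{-2M},$$

with $\chi(0)=0$. Then $\psi=0$ for $\|w\|\le2\tau$, and $\psi=w_1w_2$ near every $w$ with $\|w\|\ge r$. Also $\tau<r/10$.

We have $\|\nabla^j\chi(w)\|=O(M^{-1}\|w\|^{-j})$ for $j=1,2$. Therefore

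$$\nabla^2\psi(w)=\chi(w)\begin{pmatrix}0&1\\1&0\end{pmatrix}+O(1/M).\tag{7}$$

We will choose $M$ large and then $\zeta>0$ small, both independently of $d$.

**Step 3: The random game.** Take tables $\sigma_0,\dots,\sigma_{2k}$ as in Lemma 1, with Player 1 as Alice. Put $i_0=1$ and $i_{2k+1}=n+1$. For $i_j\le i<i_{j+1}$, let $P_i=[N]^{j+1}$.

Define $\pi_i:P_{i-1}\to P_i$ by $\pi_{i_j}(p)=(p,\sigma_j(p))$ for $1\le j\le2k$, and as the identity on all other edges. Every $\pi_i$ is injective. The *true path* is given by $p_1=a_0$ and $p_i=\pi_i(p_{i-1})$.

Split $\mathbb R^d$ into $n$ blocks $z_i$, each of dimension at least $\lfloor d/n\rfloor$ and owned by the owner of $s_i$. Let $X,Y$ be the centered balls of diameters $D_X,D_Y$.

In block $i$, fix public unit vectors $e_{i,p}$, for $p\in P_i$, whose pairwise inner products have absolute value at most $\zeta$. Random sign vectors and Hoeffding's inequality provide these whenever $N^{2k+1}\le\exp(\zeta^2\lfloor d/n\rfloor/4)$. Thus, for large $d$, we may take $N=\lfloor2^{2cd}\rfloor$ with some $c>0$.

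For a symmetric tridiagonal matrix $Q$, define

$$\Phi_Q(z)=\frac12\sum_iQ_{ii}\|z_i\|^2+\sum_{i=2}^nQ_{i-1,i}\sum_{p\in P_{i-1}}\psi\big(\langle e_{i-1,p},z_{i-1}\rangle,\langle e_{i,\pi_i(p)},z_i\rangle\big).$$

The payoffs are

$$u_1=-\Phi_{G+H},\qquad u_2=-\Phi_{G-H}+b\langle e_{1,p_1},z_1\rangle.$$

By privacy of the edges, each player can construct their payoff from their own tables. Up to linear terms, $g=\Phi_G$ and $h=\Phi_H$.

**Step 4: The assumptions hold.** Fix $z\in Z$. Call a node $(i,p)$ *heavy* if $|\langle e_{i,p},z_i\rangle|\ge\tau$. If a block has $m$ heavy nodes, pairing $z_i$ with the signed sum of their vectors gives $m\tau\le D\sqrt{m+m^2\zeta}$. Hence, for small $\zeta$,

$$m\le2D^2/\tau^2.\tag{8}$$

Call a $\psi$-term *active* if it has a heavy endpoint. All other $\psi$-terms have zero Hessian at $z$. By injectivity, the active terms form vertex-disjoint paths and touch at most $6D^2/\tau^2$ nodes per block.

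In each block, the Gram matrix of the touched vectors is within $\zeta'=6\zeta D^2/\tau^2$ of the identity. For $\zeta'<1$, polar decomposition replaces these vectors by orthonormal ones, changing their matrix by at most $\zeta'$ in operator norm. Make this replacement in $\nabla^2\Phi_Q(z)$ and drop the error in (7). Each node lies in at most two terms, so the Hessian changes by $O(\|Q\|(\zeta'+1/M))$.

Now complete the orthonormal vectors to a basis of each block. The modified Hessian is a direct sum of principal submatrices of $Q$, with off-diagonal entries multiplied by numbers in $[0,1]$.

Each summand is a convex combination of matrices in which those multipliers are $\pm1$. Since $Q$ is tridiagonal, each such matrix is conjugate to the original submatrix by a diagonal sign matrix. The spectrum of the modified Hessian therefore lies in $[\lambda_{\min}(Q),\lambda_{\max}(Q)]$. The same argument applies after restriction to $I_x$ or $I_y$.

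Choose $M$, and then $\zeta$, so that the errors are smaller than the slack from Step 1. Assumptions 1–3 then hold. Since $\nabla\Phi_Q(0)=0$, the payoff gradients are bounded independently of $d$.

**Step 5: The equilibrium reveals the last pointer.** Put $z_i^*=s_i^*e_{i,p_i}$, and require $\zeta D<\tau$. By injectivity, a $\psi$-term off the true path has both endpoints off that path, so it vanishes near $z^*$. The terms on the true path are exact products near $z^*$. Thus

$$\nabla_{z_i}\Phi_Q(z^*)=(Qs^*)_i\,e_{i,p_i}.$$

It follows that $\mathcal F(z^*)=0$, so $z^*\in Z$ is the unique equilibrium.

Suppose the output satisfies $\|y-y^*\|^2<e$. Then some true node $(i,p_i)$ with $i\in I_y$ and $i\ge i_{2k}$ is heavy at the output. Otherwise the squared error would be at least $0.9^2\cdot1.8e>e$.

Let Player 1 choose a uniformly random heavy node in these blocks, if there is one, and announce its last digit as a guess for $a_{2k}$. By (8) and Lemma 1,

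$$\Pr\big[\|y-y^*\|^2<e\big]\le\frac{2nD^2}{\tau^2}\left(\frac1N+2k\sqrt{\frac BN}\right).$$

For $B=O(2^{cd})$, this tends to zero as $d\to\infty$. Averaging over the tables gives the required game. ∎

### 5.3 Proof of Theorem 3

We specify $G,H$ through $g_0=\frac12s^\top Gs$ and $h_0=\frac12s^\top Hs$.

**Row (a).** Order the coordinates as $y_0,x_1,y_1,\dots,x_n,y_n$, and let

$$g_0=\frac\delta4\|s\|^2-\frac\delta4\sum_{i=1}^nx_i(y_{i-1}+y_i),$$

$$h_0=\frac\nu2\big(\|x\|^2-\|y\|^2\big)+\frac\delta4\sum_{i=1}^nx_i(y_i-y_{i-1}).$$

Condition (6) holds, since $G$ has diagonal $\delta/2$ and off-diagonal $-\delta/4$, and $\|H\|\le\nu+\delta/2$. The edges are alternately private to Players 1 and 2.

With $\rho=\delta/(\delta+2\nu)$, the equilibrium satisfies $x_i=\rho y_{i-1}$ and $y_i=\rho x_i$. Choose $b$ so that $\|y\|=R/3$. Then $\|x\|\le R/3$, and

$$\sum_{i\ge k}y_i^2\longrightarrow\rho^{4k}R^2/9\qquad(n\to\infty).$$

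For large $n$, Proposition 3 applied to the first $2k$ edges gives (a).

**The chain for rows (b) and (c).** Let $\alpha>0$ with $\alpha^2\le1/2$, and put $a=\delta/(1+2\alpha^2)$ and $\mu_0=a\alpha^4$. Order the coordinates as

$$y_0,\ x_1',x_1,y_1,\ \dots,\ x_k',x_k,y_k,$$

where Player 1 owns all $x_i$ and $x_i'$. For numbers $q_i$ chosen below, let

$$g_0=\sum_{i=1}^k\Big[\frac a2(y_i-\alpha x_i)^2+\frac\delta8(x_i-x_i')^2\Big],$$

$$h_0=\sum_{i=1}^k\Big[a\alpha x_iy_i+\frac\delta8(x_i-x_i')^2-q_ix_i'y_{i-1}+\frac{\mu_0}2(x_i^2+x_i'^2)\Big]-\frac\nu2\|y\|^2.$$

The inequalities $(y-\alpha x)^2\le(1+2\alpha^2)(y^2+x^2/2)$ and $(x-x')^2\le2x^2+2x'^2$ give $0\preceq G\preceq\delta I$. Also $H_{I_x}\succeq\mu_0I$ and $H_{I_y}=-\nu I$.

Each edge $(x_i',x_i)$ is private to Player 1, and each edge $(x_i,y_i)$ is private to Player 2. Proposition 3 will therefore give $e=y_k^2/2$.

The stationarity equation for $y_0$ is met by choosing $b$. The other equations are

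$$(a\alpha^2+\mu_0)x_i=\tfrac\delta2(x_i'-x_i),$$

$$\tfrac\delta2(x_i'-x_i)+\mu_0x_i'=q_iy_{i-1},$$

$$(a+\nu)y_i+q_{i+1}x'_{i+1}=2a\alpha x_i,$$

where the term with index $k+1$ is zero. Set $\xi_i=\alpha x_i$, $\xi_{k+1}=0$ and

$$\lambda=1+\frac{2(a\alpha^2+\mu_0)}\delta,\qquad\kappa=\lambda\big(1+(1+\lambda)\alpha^2\big),\qquad\omega=1+\frac\nu a.$$

For positive coordinates, the first two equations say that $x_i'=\lambda x_i$ and $q_i=a\alpha\kappa\xi_i/(\lambda y_{i-1})$. Multiplying the third by $y_i/a$ turns it into

$$\omega y_i^2+\kappa\xi_{i+1}^2=2\xi_iy_i\qquad(1\le i\le k).\tag{9}$$

Thus every positive solution of (9), with any $y_0>0$, is the equilibrium for suitable $q_i$ and $b$. As $\alpha\to0$, equation (9) becomes the equality case of (3). We will use the estimates

$$1\le\lambda\le1+2\alpha^2,\qquad1\le\kappa\le(1+2\alpha^2)(1+3\alpha^2),\qquad1\le\omega\le\frac{1+2\alpha^2}{\gamma}.$$

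In particular, $x_i^2+x_i'^2\le5\xi_i^2/\alpha^2$.

**Row (b).** Take $\alpha^2=1/(2k)$, so that $\mu_0\ge\delta/(8k^2)$. A solution of (9) is

$$y_0=\xi_1=\frac R{7k},\qquad y_i=\frac{\xi_i}\omega,\quad\xi_{i+1}=\frac{\xi_i}{\sqrt{\omega\kappa}}\quad(1\le i<k),\qquad y_k=\frac{2\xi_k}\omega.$$

Each player's vector has squared norm at most $10k^2\xi_1^2<R^2/4$. Moreover,

$$q_i\le\tfrac52\delta\alpha\sqrt\omega\le\tfrac52(\delta+\nu),$$

so absolute row sums give $\|H\|<4(\delta+\nu)$. Finally,

$$\frac{y_k^2}2=\frac{2\xi_1^2}{\omega^{k+1}\kappa^{k-1}}\ge2\xi_1^2\gamma^{k+1}\exp(-7k\alpha^2)\ge\frac{\gamma^{k+1}R^2}{1000k^2}.$$

**Row (c).** Take $\alpha^2=1/2$ and $\nu=\delta$. Then $\mu_0=\delta/8$, $\omega=3$ and $\kappa\le5$. Set $y_i=2^{i-k-2}D_Y$, so that $\|y\|<D_Y/2$, and solve (9) backwards for the $\xi_i$.

For $0\le j<k$, put $\ell_j=\log_2\max\{1,\xi_{k-j}/D_Y\}$. Then $\ell_0=0$, and (9) gives $\ell_j\le2\ell_{j-1}+j+4$. By induction,

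$$\ell_j+j+6\le6\cdot2^j\le3\cdot2^k.$$

Hence $\xi_{k-j}\le2^{-j-6}D_X$. Player 1's vector therefore has squared norm at most $10\sum_i\xi_i^2<D_X^2/4$. Proposition 3 applies for any $L>\max\{\delta,\|H\|\}$, with $e=D_Y^2/32$. ∎

### 5.4 Proof of the lower bounds in Theorem 2

A game with given moduli also belongs to every class with smaller moduli.

(i) Suppose $\mathcal F$ is $\mu_\star$-strongly monotone and both payoffs are $\ell$-smooth. Use the deviation $\tilde z=z+t(z^*-z)$ with $t=\mu_\star/\ell\le1$. This gives

$$\operatorname{gap}(z)\ge t\langle\mathcal F(z),z-z^*\rangle-\frac{\ell t^2}2\|z-z^*\|^2\ge\frac{\mu_\star^2}{2\ell}\|z-z^*\|^2.$$

In rows (a) and (b) we may take $\ell=5(\delta+\nu)$. Constants below may depend on the fixed parameters, but not on $k$.

Row (a) has $\mu_\star=\nu$. Since $(1+2\nu/\delta)^{-1}\ge\gamma^2$, success in $k$ rounds forces $\varepsilon=\Omega(\gamma^{8k})$.

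If $\mu=0$, row (b) applies for every $k$, with $\mu_\star=\min\{\nu,\delta/(8k^2)\}$. It forces $\varepsilon=\Omega(\gamma^k/k^6)$. Taking logarithms proves both claims.

(ii) Choosing $\tilde z=z^*$ in the potential gives $\Delta(z)\ge\frac\nu2\|y-y^*\|^2$ for any game with concavity modulus $\nu$.

Row (a) with $\nu=\delta/(8k)$ therefore forces $\varepsilon\ge\delta D_Y^2/(1000k)$. Row (c) forces $\varepsilon\ge\delta D_Y^2/64$ whenever $8^{2^k}\le D_X/D_Y$. For $\varepsilon\le\delta D_Y^2/2000$, a successful protocol must thus satisfy both

$$k\ge\frac{\delta D_Y^2}{1000\,\varepsilon}\qquad\text{and}\qquad 8^{2^k}>\frac{D_X}{D_Y}.$$

Together these give the stated bound. ∎

**Scope.** The dimension threshold $d_0$ produced by the proof is very large, and the lower bounds make no claim in low dimension. When both moduli are positive, the leading constant is determined only within a factor of 8. When both vanish, the upper bound also holds for $\operatorname{gap}$, but the matching lower bound is proved only for $\Delta$.
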